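# When heteroscedasticity is mistaken for outliers: the non-local power of the Breusch-Pagan and Koenker's β-score tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\beta$-score tests for heteroscedasticity are designed to discount outlying responses. We ask whether they also discount strong heteroscedasticity, and find that they do. For two groups whose variance ratio diverges, the Breusch-Pagan $\beta$-score test-statistic converges to an explicit constant, and the power tends to zero unless the sample size is at least of order $\beta^{-2}$. Under normality and up to a logarithm, this order also suffices for power that is uniform over well-separated monotone alternatives. Koenker's $\beta$-score test is consistent under every scale mixture of normal errors if and only if $\beta\geq1$. Regressing the weights of the same fit, in place of its scores, reduces the required sample size to $\beta^{-1}$ up to a logarithm, restores consistency for every $\beta>0$, and improves the Pitman efficiency at each $\beta$.

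**JEL CLASSIFICATION**: C12, C21.

## 1 Introduction

A few outlying responses can decide the tests of Breusch and Pagan (1979) and Koenker (1981). Bickel (1978) and Carroll and Ruppert (1981) therefore replaced the squared residuals by other functions of them, including bounded ones. More recently, Berenguer-Rico and Wilms (2021) studied testing after outlier removal, and El-Kotory and Ebrahim (2026) compared robust scales fitted separately to parts of the sample.

Martín (2023) derived the fit and the test from a single criterion, the density power divergence (DPD) of Basu et al. (1998), building on Ghosh and Basu (2013) and Basu et al. (2022). The resulting $\beta$-score tests have bounded influence and do not depend on the scedastic function. The revised version, Martín (2026), treats general errors and adds an orthogonalized test for asymmetric ones. Power is analysed there under local alternatives, and consistency is inferred by letting the local parameter diverge.

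However, an observation with a very large variance looks like an outlier. This suggests a question that local theory cannot answer: *can heteroscedasticity be too strong for a $\beta$-score test to detect?*

It can, because the $\beta$-score redescends. For $\beta<1$, a normal observation whose variance tends to infinity has the same mean score as one whose variance is inflated by only $1/(1-\beta)$. We obtain four consequences.

1. For fixed $n$, the power can tend to zero as the heteroscedasticity grows (Theorems 3 and 5). This happens, for instance, with two normal samples of size 100 and $\beta=0.15$, the tuning that gives 95% efficiency.
2. The sample size that excludes this behaviour is of order $\beta^{-2}$, up to a logarithm (Theorem 6).
3. For every $\beta<1$ there are contaminated normal errors and a fixed alternative against which Koenker's $\beta$-score test is inconsistent. For $\beta\geq1$ no scale mixture of normals has this property (Theorem 7).
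4. A test based on the weights of the same fit needs only order $\beta^{-1}$ observations, up to a logarithm, and is consistent under all these mixtures (Theorems 8 and 9). Below order $\beta^{-1}$ the fit does not exist.

Power that vanishes at extreme alternatives is known in autocorrelation testing as the zero-power trap; see Krämer (1985) and Preinerstorfer (2018). There it arises because the errors concentrate along one direction, whereas here the robustification causes it. Freedman (2007) showed that spurious roots can make a score test inconsistent, and Theorem 7 uses that mechanism. The constant $\beta(1+\beta)^{-3/2}$ that governs our limits appears as a breakdown point in Basu et al. (1998); see Jana et al. (2025) for breakdown with non-homogeneous data. We know of no earlier non-local power theory for the $\beta$-score tests for heteroscedasticity.

Section 2 fixes the setting, and Section 3 treats the trap and the required sample size. Section 4 deals with non-normal errors and Section 5 with the weight test. Numerical values and final comments follow in Sections 6 and 7. The longer proofs are deferred to the Appendices.

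## 2 Basic model and test-statistics

Consider
$$Y_i=x_i^Tb_0+\sigma_ie_i,\qquad \sigma_i^2=\sigma^2h(z_i^T\alpha),\qquad i=1,\dots,n,$$
where the $e_i$ are independent with a common continuous distribution $F$, and $h>0$ satisfies $h(0)=1$. The vectors $x_i\in\mathbb R^{p+1}$, which include the intercept, and $z_i\in\mathbb R^r$ are fixed. They form the rows of $\mathbb X$ and $\mathbb Z$, and both $\mathbb X$ and $(\mathbf 1,\mathbb Z)$ have full column rank. The null hypothesis is $\alpha=0$.

For $\beta>0$ put
$$c=\frac{\beta}{(1+\beta)^{3/2}},\qquad V=\frac{2(2\beta^2+1)}{(2\beta+1)^{5/2}}-c^2,$$
and for $b\in\mathbb R^{p+1}$ and $s>0$ put
$$g_i=\frac{(Y_i-x_i^Tb)^2}{s^2},\qquad w_i=e^{-\beta g_i/2},\qquad v_i=(g_i-1)w_i+c .$$
Note that $c<1/2$.

**Definition 1.** The restricted minimum DPD estimator $(\tilde b,\tilde s)$ is any measurable global maximizer of
$$L_n(b,s)=s^{-\beta}\Big(\sum_{i=1}^nw_i(b,s)-nc\Big).$$

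Unless arguments are shown, $g_i$, $w_i$ and $v_i$ are evaluated at this estimator. Since $s\,\partial L_n/\partial s=\beta s^{-\beta}\sum_iv_i$, we have
$$\textstyle\sum_iv_i=0.\tag{1}$$
Let $\Pi$ be the orthogonal projection on the centred columns of $\mathbb Z$. The Breusch-Pagan and Koenker's $\beta$-score test-statistics are
$$R_n=\frac{\|\Pi v\|^2}{V},\qquad Q_n=\frac{n\|\Pi v\|^2}{\|v\|^2}.$$
At level $\gamma$ they are compared with the upper quantile $\chi^2_{r,\gamma}$. By equivariance, we may take $b_0=0$ in the proofs.

A *relation* on $J\subset\{1,\dots,n\}$ is a vector $\xi\neq0$ supported on $J$ with $\xi^T\mathbb X=0$. It satisfies $\xi^TY=\xi^T(Y-\mathbb Xb)$ for every $b$.

**Proposition 1.** *If $nc<p+1$, then $L_n$ is unbounded above. If $nc>p+1$, then almost surely $L_n$ attains a positive maximum.*

**Proof.** For the first claim, fit $p+1$ observations exactly and let $s\to0$.

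For the second, every set of $p+2$ indices carries a relation $\xi$, and $\xi^TY\ne0$ almost surely. Hence there is $\delta>0$ such that, for every $b$, at most $p+1$ residuals are smaller than $\delta$ in absolute value. Thus $L_n<0$ for small $s$, uniformly in $b$. Also $L_n\le ns^{-\beta}$, and $L_n(0,s)>0$ for large $s$.

So along some maximizing sequence $s$ converges in $(0,\infty)$ and each residual converges in $[-\infty,\infty]$. Column spaces are closed, so some $b$ realizes the finite limits. This $b$ attains the supremum. ∎

From now on $nc>p+1$. For normal errors and $\lambda=\sigma_i^2/s^2$, the means of $w_i(b_0,s)$ and $v_i(b_0,s)$ are
$$M(\lambda)=(1+\beta\lambda)^{-1/2},\qquad m(\lambda)=c+\frac{(1-\beta)\lambda-1}{(1+\beta\lambda)^{3/2}} .$$

**Proposition 2.** *We have $m(0)=c-1$ and $m(\infty)=c$, and the only zero of $m$ is $1$. If $\beta\ge1$, then $m$ is strictly increasing. If $\beta<1$, then $m(1/(1-\beta))=c$, and $m$ increases up to*
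$$\lambda^*=\frac{2+\beta}{\beta(1-\beta)},\qquad m(\lambda^*)=c+\frac2\beta\Big(\frac{1-\beta}3\Big)^{3/2},$$
*and decreases afterwards.*

**Proof.** Use $m'(\lambda)=\tfrac12M^5(\lambda)\{2+\beta-\beta(1-\beta)\lambda\}$. ∎

## 3 Main theoretical results

In the next two theorems $n$ is fixed and $F$ is any continuous distribution. The same $e_1,\dots,e_n$ are used for all values of the parameter $t$.

**Theorem 3.** *Let $z_i$ be the indicator of a group $G$ of $n_1$ observations, with $\sigma_i=t$ on $G$ and $\sigma_i=1$ on the other $n_0=n-n_1$ observations. Let $\mathbb X_0$ consist of the rows outside $G$, and put $q=p+1-\operatorname{rank}\mathbb X_0$. Assume that $n_0>nc$ and that deleting one row never lowers the rank of $\mathbb X_0$. Then, almost surely,*
$$\lim_{t\to\infty}R_n=\frac{n\,(n_1c-q)^2}{n_0n_1V}.\tag{2}$$
*The power of $R_n$ therefore tends to $0$ if (2) is below $\chi^2_{1,\gamma}$, and to $1$ if it is above.*

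The proof is in Appendix B. Two samples with a common mean have $q=0$, and two samples with separate means have $q=1$. Neither studentizing nor enlarging the low-variance group removes the trap.

**Corollary 4.** *In Theorem 3, let the errors be standard normal and let $n_1,p,q$ be fixed, with $(n_1c-q)^2<n_1V\chi^2_{1,\gamma}$. Then*
$$\lim_{n\to\infty}\limsup_{t\to\infty}\Pr(Q_n>\chi^2_{1,\gamma})=0 .$$

**Proof.** Along any sequence $t_n$, Lemma 12(a) in Appendix A gives $\tilde s\to1$ and $\|v\|^2/n\to V$ in probability. Thus the factor $nV/\|v\|^2$, which converts $R_n$ into $Q_n$, tends to $1$ in probability uniformly in $t$. Now apply (2). ∎

For graded heteroscedasticity there is a bound that holds for every design.

**Theorem 5.** *Let $\sigma_i^2=\exp(t\,z_i^T\alpha)$, where the numbers $z_i^T\alpha$ are distinct. Then, almost surely,*
$$\limsup_{t\to\infty}R_n\le\frac1V\min\Big\{nc(1-c),\;n^2c^2\max_i\Pi_{ii}\Big\}.$$
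*In particular, if the $z_i$ are distinct and $nc(1-c)<V\chi^2_{r,\gamma}$, the power tends to zero in almost every direction $\alpha$.*

**Proof.** Take a sequence $t\to\infty$ along which every $g_i$ converges in $[0,\infty]$, and let $J$ index the finite limits. We first show that $|J|\le nc+1$.

Suppose not. Then $J$ carries relations. Among the indices that occur in some relation on $J$, let $j$ have the largest variance. A relation with $\xi_j\neq0$ gives $|\xi^TY|\sim|\xi_je_j|\sigma_j$. The residuals on $J$ are $O(\tilde s)$, so $\sigma_j=O(\tilde s)$.

The least squares residuals on $J'=J\setminus\{j\}$ depend only on responses that occur in relations on $J'$. They are therefore $o(\sigma_j)$. Choose $s'=o(\tilde s)$ such that they are $o(s')$. At this fit,
$$L_n\ge s'^{-\beta}\big(|J'|-nc-o(1)\big).$$
Since $|J'|>nc$, this eventually exceeds $n\tilde s^{-\beta}\geq L_n(\tilde b,\tilde s)$, a contradiction.

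Put $\rho_i=\lim(c-v_i)\le1$. These numbers vanish outside $J$ and sum to $nc$ by (1). Hence $\rho_i\ge nc-(|J|-1)\ge0$ on $J$. It follows that
$$\lim\|v\|^2=\sum_i\rho_i^2-nc^2\le nc(1-c),\qquad \lim\|\Pi v\|=\|\Pi\rho\|\le\sum_i\rho_i\Pi_{ii}^{1/2},$$
which gives both bounds. ∎

We now ask how many observations exclude such failures.

**Definition 2.** Let $h$ be monotone and $\alpha\ne0$. Let $a_i$ be the numbers $\pm z_i^T\alpha$, standardized so that $\sum a_i=0$ and $\sum a_i^2=n$. Choose the sign and the labelling so that $a_1\le\dots\le a_n$ and $\sigma_1\le\dots\le\sigma_n$. For $B\geq2$, the alternative is *$B$-separated* if
$$\max_i|a_i|\le B,\qquad \sigma_{n-k+1}^2\ge(1+1/B)\,\sigma_k^2\quad\text{for }k=\lceil n/B\rceil .$$
It is *$B$-regular* if, in addition,
$$\frac1\ell\sum_{i\le\ell}(a_\ell-a_i)\ge\frac{a_\ell-a_1}B,\qquad \ell=1,\dots,n.\tag{3}$$

Condition (3) says that the low-variance end of the design is not isolated. It holds for equispaced $a_i$, and also whenever at least $n/B$ of them equal $a_1$. No upper bound on the variance ratios is imposed, and $h$ need not be continuous.

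**Theorem 6.** *There are $C,\kappa>0$, depending only on $B$, with the following property. Let the errors be standard normal, $0<\beta\le1/2$ and $n\beta^2\ge C(p+1)\log n$. For every $\mathbb X$ and every $B$-regular alternative,*
$$\Pr\big(R_n\ge\kappa n\beta^2\ \text{ and }\ Q_n\ge\kappa n\beta^3\big)\ge1-e^{-\kappa n\beta^2}.$$

The proof is in Appendix C.

**Remark 1.** Two equal groups with a large variance ratio form a $B$-regular alternative, and for $q=0$ the limit (2) is $nc^2/V$. So the order $n\beta^2$ for $R_n$ is exact. For fixed $p,r$ and $\beta\to0$, the sample size from which $R_n$ has a prescribed power over the whole class lies between multiples of $\beta^{-2}$ and $\beta^{-2}\log(1/\beta)$.

## 4 Koenker's β-score test under non-normal errors

Let $\mathcal S$ be the class of laws of $\tau N$, where $N$ is standard normal and $\tau>0$ is independent of $N$. It contains the Student, Laplace and contaminated normal laws. For $F\in\mathcal S$ put
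$$M_F(\lambda)=\mathrm E\,M(\lambda\tau^2),\qquad m_F(\lambda)=\mathrm E\,m(\lambda\tau^2).$$
We say that $F$ has a *unique DPD scale* if $s^{-\beta}\{M_F(s^{-2})-c\}$ has a unique maximizer.

In Theorems 7 and 9, the values $\beta,p,r$ are fixed. The $z_i$ are bounded, and their empirical distribution converges to a law $\nu$ with non-singular covariance matrix $\Sigma$. A *fixed monotone alternative* consists of a continuous, strictly monotone $h$ and a fixed $\alpha\ne0$. For $\beta<1$ define
$$\eta_\beta=\frac{1-c}{1+\frac2\beta\big(\frac{1-\beta}{3}\big)^{3/2}}.$$

**Theorem 7.** *The test based on $Q_n$ is consistent for all such designs, all $F\in\mathcal S$ and all fixed monotone alternatives if and only if $\beta\ge1$. More precisely:*

*(a) Let $F\in\mathcal S$. If $\beta\ge1$, or if $F$ is normal, then $R_n/n$ and $Q_n/n$ are bounded away from zero in probability under every fixed monotone alternative.*

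*(b) Let $\beta<1$, $\eta_\beta\le\eta<1-c$ and $F=(1-\eta)\mathcal N(0,1)+\eta\,\mathcal N(0,K)$. For every sufficiently large $K$, the law $F$ has a unique DPD scale, and there is a fixed two-group alternative under which $Q_n$ converges in law to a positive multiple of $\chi_1^2$.*

The proof is in Appendix D. For the laws in (b), $Q_n$ has the correct asymptotic size by Theorem 9(a), and the classical Koenker test is consistent against the alternative in question. Since $\eta_\beta\sim\frac{3\sqrt3}{2}\beta$ as $\beta\to0$, little contamination is needed when $\beta$ is small.

## 5 The β-weight test-statistic

The failures above come from the non-monotonicity of $v_i$ in $g_i$. The same fit supplies a monotone quantity, the weight $w_i$.

**Definition 3.** The $\beta$-weight test-statistic is $n$ times the coefficient of determination in the regression of $w$ on $(\mathbf 1,\mathbb Z)$:
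$$W_n=\frac{n\|\Pi w\|^2}{\sum_i(w_i-\bar w)^2}.$$

It is a statistic of the general type considered by Bickel (1978) and Martín (2026). Regressing the loss that the fit minimizes is also the idea of Machado and Santos Silva (2000) for quantile regression. What is new here is the power guarantee, which does not need (3).

**Theorem 8.** *There are $C,\kappa>0$, depending only on $B$, with the following property. Let the errors be standard normal, $0<\beta\le1/2$ and $n\beta\ge C(p+1)\log n$. For every $\mathbb X$ and every $B$-separated alternative,*
$$\Pr(W_n\ge\kappa n\beta)\ge1-e^{-\kappa n\beta}.$$

The proof is in Appendix E. By Proposition 1, the estimator itself requires $n\beta\geq p+1$. The sample size condition is therefore optimal, up to the logarithm, among tests based on this fit.

As in Martín (2023), the Pitman ARE below is the factor by which a test needs more observations than the classical one, so smaller values are better.

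**Theorem 9.** *(a) If $F\in\mathcal S$ has a unique DPD scale, then $W_n$ and $Q_n$ converge in law to $\chi^2_r$ under the null hypothesis.*

*(b) For every $\beta>0$ and $F\in\mathcal S$, the test based on $W_n$ is consistent against every fixed monotone alternative.*

*(c) Let the errors be normal, $h$ continuously differentiable with $h'(0)\neq0$, and $\alpha=\delta/\sqrt n$. Then*
$$\mathrm{ARE}(W_n)=\frac2{c^2}\Big(\frac1{\sqrt{1+2\beta}}-\frac1{1+\beta}\Big),\qquad \mathrm{ARE}(W_n)-1\le\Big(\frac{2+\beta^2}{4+\beta^2}\Big)^2\big(\mathrm{ARE}(R_n)-1\big).$$

**Proof.** (a) Apply Lemma 12(b), taking as $\omega_i$ each coordinate of $z_i-\bar z$. Under the null hypothesis the last sum in (8) vanishes. The Lindeberg theorem handles the numerators, and Lemma 12(a) the denominators.

(b) By Lemma 12(a), $n^{-1}\sum_i(z_i-\bar z)^T\alpha\,w_i$ differs by $o_p(1)$ from the covariance under $\nu$ of $z^T\alpha$ and $M_F(\sigma^2h(z^T\alpha)/\tilde s^2)$. As $M_F$ is strictly decreasing, this covariance is bounded away from zero for $\tilde s$ in compact subsets of $(0,\infty)$. The weights are bounded, so $W_n\to\infty$ in probability.

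(c) Regard $\phi\in\{v,w\}$ as a function of $g\sim\chi^2_1$. The derivative of $\mathrm E\,\phi(\lambda g)$ at $\lambda=1$ is $\frac12\mathrm{Cov}(\phi,g)$. Hence (8) gives the non-centrality parameter
$$\tfrac12h'(0)^2\,\delta^T\Sigma\delta\;\mathrm{Corr}^2(\phi,g),$$
and the ARE is $\mathrm{Corr}^{-2}(\phi,g)$. The formula for $W_n$ follows from $\mathrm{Cov}(w,g)=-c$.

For the inequality, expand in the orthogonal Laguerre polynomials $L_j^{(-1/2)}(g/2)$. Their generating function shows that the $j$-th coefficient of $w$ is $\beta^j(1+\beta)^{-j-1/2}$. Since $v=-2\,\partial w/\partial\beta-w+c$, the $j$-th coefficient of $v$, for $j\ge1$, is that of $w$ multiplied by $-(2j+\beta^2)/\{\beta(1+\beta)\}$.

Now $\mathrm{ARE}-1$ is the variance carried by the terms $j\ge2$, divided by that carried by $j=1$. Passing from $w$ to $v$ multiplies each term of this ratio by at least $\{(4+\beta^2)/(2+\beta^2)\}^2$. ∎

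**Remark 2.** The gain in (c) has a price. As $\beta\to0$, the standardized sensitivity $\sup|\phi-\mathrm E\phi|/\mathrm{sd}(\phi)$ behaves like $\sqrt2/\beta$ for $w$ and like $\sqrt2/(e\beta)$ for $v$. Equalizing the two changes $\beta$ only by a constant factor. So the improvement from $\beta^{-2}$ to $\beta^{-1}$ persists at equal sensitivity.

## 6 Example: the size of the trap

Table 1 evaluates the preceding formulas at level $\gamma=0.05$. For two equal groups with $q=0$, the limiting power of $R_n$ is zero when $n<N_1=V\chi^2_{1,\gamma}/c^2$. In Theorem 5 with $r=9$, it is zero for every design when $n<N_9=V\chi^2_{9,\gamma}/\{c(1-c)\}$.

| $\beta$ | $\lfloor N_1\rfloor$ | $\lfloor N_9\rfloor$ | $\eta_\beta$ | $\mathrm{ARE}(R_n)$ | $\mathrm{ARE}(W_n)$ |
|---|---|---|---|---|---|
| 0.10 | 657 | 274 | 0.21 | 1.025 | 1.006 |
| 0.15 | 277 | 169 | 0.29 | 1.052 | 1.013 |
| 0.20 | 150 | 119 | 0.36 | 1.086 | 1.021 |
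| 0.30 | 64 | 72 | 0.46 | 1.169 | 1.042 |
| 0.50 | 23 | 38 | 0.57 | 1.369 | 1.092 |

*Table 1: Critical sample sizes, contamination fractions and efficiencies.*

Take two samples of size 100 with separate means, and $\beta=0.15$. As the variance ratio diverges, $R_n\to2.33<3.84$, while the classical Breusch-Pagan statistic tends to $100$.

White's version of the housing price example in Martín (2023) has $n=88$, $p=3$ and $r=9$. For any design of this size, Theorem 5 gives the bounds $5.4$, $8.8$ and $12.5$ at $\beta=0.1$, $0.15$ and $0.2$. The critical value is $16.9$.

These limits are approached only at very large variance ratios, but the mean score starts to fall much earlier. For $\beta=0.3$ it peaks at $\lambda^*\approx11$ with value $0.95$, and then $m(100)\approx0.60$ and $m(\infty)\approx0.20$.

## 7 Concluding remarks

A small $\beta$ brings the $\beta$-score tests close to the classical ones near the null hypothesis, but it enlarges the range of sample sizes at which they miss gross heteroscedasticity. The statistic $W_n$ needs one more auxiliary regression and removes almost all of this range.

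Our results concern the global minimum DPD estimator, and a local algorithm may stop at another root. We have not determined whether the logarithms in Theorems 6 and 8 are needed, nor the exact order of the required sample size for $Q_n$. Theorems 3 and 5 allow asymmetric errors, but the other power results do not, and the orthogonalized statistic is not studied here.

# Appendices

## A Auxiliary results

For a function $\phi$ of the standardized residual, write $\Delta\phi_i=\phi_i(b,s)-\phi_i(b_0,s)$. Put
$$\lambda_i=\sigma_i^2/s^2,\qquad d_i=x_i^T(b-b_0)/s,\qquad D_i=-\mathrm E\,\Delta w_i,\qquad \mathcal D=\textstyle\sum_iD_i .$$
Expectations are computed at fixed $(b,s)$, and the estimator is substituted afterwards. The positive constants $C$ and $\kappa$ may change from line to line.

**Lemma 10.** *Let $H\ge(p+1)\log n$, and let $\Omega\subset[-1,1]^n$ be a fixed set of at most $n^3$ vectors. Consider all arrays $f_i=\omega_i\phi_i(b,s)$ and $f_i=\omega_i\Delta\phi_i$, where $\omega\in\Omega$, $(b,s)$ is arbitrary, and $\phi$ is $w$, $1-w$ or $\beta v/(1+\beta)$. With probability at least $1-e^{-H}$, all of them satisfy*
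$$\Big|\sum_i(f_i-\mathrm Ef_i)\Big|\le C\Big\{\Big(H\sum_i\mathrm Ef_i^2\Big)^{1/2}+H\Big\},$$
*where $C$ is an absolute constant.*

**Proof.** We use offset symmetrization, as in Liang et al. (2015). Let $f_i'$ be computed from an independent copy of the sample.

Each $\phi$ has at most four monotone pieces, and its range contains $0$ and has length at most $1$. So $|f_i|\le1$, and $O(n)$ cut points divide the line into intervals on which $\phi$ oscillates by at most $1/(4n)$. Given both samples, the intervals containing the standardized residuals at $(b,s)$ and $(b_0,s)$ are determined by the signs of $O(n^2)$ affine functions of $(b,s)$. These have at most $(Cn^2)^{p+2}$ sign patterns. Thus the arrays $(f,f')$, and their squares, have a $1/n$-net in the supremum norm with at most $e^{CH}$ elements.

For $0<u\le1/2$ let
$$\Xi=\sup_f\sum_i\{f_i-\mathrm Ef_i-u(f_i^2+\mathrm Ef_i^2)\}.$$
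With independent random signs $\varsigma_i$, Jensen's inequality and symmetry give
$$\mathrm Ee^{u\Xi}\le\mathrm E\exp\Big(u\sup_f\sum_i\{\varsigma_i(f_i-f_i')-u(f_i^2+f_i'^2)\}\Big).$$
Passing to the net changes the supremum by at most $4$. For each element of the net, the expectation over the signs is at most $1$, because $\cosh x\le e^{x^2/2}$. Hence $\mathrm Ee^{u\Xi}\le e^{CH}$.

Apply Markov's inequality to $\pm f$ with $u=2^{-1},\dots,2^{-n}$, and to $f^2$ with $u=1/2$. Outside an event of probability $e^{-H}$, the latter gives $\sum f_i^2\le3\sum\mathrm Ef_i^2+CH$. The former then gives
$$\Big|\sum(f_i-\mathrm Ef_i)\Big|\le4u\sum\mathrm Ef_i^2+CH/u .$$
Optimize over $u$. ∎

We always include $\mathbf 1$ in $\Omega$. At the estimator $\sum\Delta w_i\ge0$, so on the event of Lemma 10,
$$\mathcal D\le C\Big\{\Big(H\sum_i\mathrm E(\Delta w_i)^2\Big)^{1/2}+H\Big\}.\tag{4}$$

**Lemma 11.** *Let the errors be standard normal, and put $M_i=M(\lambda_i)$, $m_i=m(\lambda_i)$ and $\bar m_i=\mathrm E\,v_i(b,s)$. Then*
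$$D_i=M_i\big(1-e^{-\beta d_i^2M_i^2/2}\big),\qquad|\bar m_i-m_i|\le(1+2/\beta)D_i,\qquad\bar m_i\ge\min(m_i,c).\tag{5}$$
*If $\beta\le1/2$, then for an absolute constant $C$,*
$$\mathrm E(\Delta w_i)^2\le C(D_i+\beta|m_i|),\qquad\mathrm E\,v_i^2(b,s)\le C\{1+(\bar m_i)_+/\beta\}.\tag{6}$$

**Proof.** Drop the index, and put $y=\beta d^2M^2/2$ and $\mu=\lambda M^2+d^2M^4$. Gaussian integration gives $\mathrm Ew=Me^{-y}$ and $\mathrm E[gw]=\mu\,\mathrm Ew$. Therefore
$$\bar m=e^{-y}m+(1-e^{-y})c+2ye^{-y}M^3/\beta .$$
This yields (5), since $ye^{-y}\le1-e^{-y}$ and $|m-c|\le M\{1+(1-M^2)/\beta\}$.

If $\beta\lambda<3$, then $M>1/2$ and $(\Delta w)^2\le\min(\beta d^2,1)\le CD$. Otherwise $m\ge M\{3/(4\beta)-1\}\ge M/(4\beta)$, so $\mathrm E(\Delta w)^2\le2M\le8\beta m$.

If $\mu<3/2$, then $\lambda<6$ and $d^2<24$, so $\mathrm Ev^2\le\mathrm E(g+2)^2\le C$. Otherwise $\mathrm E[gw]\le3\bar m$, and we use $v^2\le2+2gw/\beta$. ∎

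For the next lemma, fix $\beta$, $p$ and $F\in\mathcal S$. Suppose that the empirical distribution of the $\sigma_i^2$, which may depend on $n$, converges weakly to a probability $\Gamma$ on $(0,\infty)$. Define
$$L(s)=s^{-\beta}\Big(\int M_F(u/s^2)\,\Gamma(du)-c\Big),\quad\text{so that}\quad sL'(s)=\beta s^{-\beta}\int m_F(u/s^2)\,\Gamma(du).\tag{7}$$
The function $L$ is negative near $0$, positive for large $s$, and tends to $0$ at infinity. Its set $S^*$ of maximizers is thus non-empty and compact.

**Lemma 12.** *Let $\omega_i$ be bounded and deterministic.*

*(a) The distance from $\tilde s$ to $S^*$ tends to $0$ in probability. For $\phi\in\{w,v,w^2,v^2\}$,*
$$\sum_i\omega_i\phi_i(\tilde b,\tilde s)=\sum_i\omega_i\,\mathrm E\phi_i(b_0,s)\big|_{s=\tilde s}+o_p(n).$$

*(b) If the $\sigma_i$ are bounded and $S^*=\{s_*\}$, then for $\phi\in\{w,v\}$,*
$$\sum_i\omega_i\phi_i(\tilde b,\tilde s)=\sum_i\omega_i\{\phi_i(b_0,s_*)-\mathrm E\phi_i(b_0,s_*)\}+\sum_i\omega_i\,\mathrm E\phi_i(b_0,s)\big|_{s=\tilde s}+o_p(\sqrt n).\tag{8}$$

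**Proof.** Take $H=(p+1)\log n$. Averaging (5) over $\tau$ shows that $D_i\ge0$ and $|\mathrm E\Delta v_i|\le CD_i$. It also shows that $D_i\ge\kappa\min(d_i^2,1)$ as long as $\lambda_i$ stays bounded.

By Lemma 10 and $D_i\geq0$, the quantity $n^{-1}\sup_b\sum w_i(b,s)$ differs from $n^{-1}\sum M_F(\lambda_i)$ by $o_p(1)$, uniformly in $s$. The latter is a distribution function in $s$, so it converges uniformly to the first integral in (7). The claim about $\tilde s$ follows.

By (4), $\mathcal D=o_p(n)$. The empirical law of the $\sigma_i$ is tight, so $\sum\min(d_i^2,1)=o_p(n)$. Each $\phi$ is bounded and Lipschitz, whence $\sum|\Delta\phi_i|=o_p(n)$.

Under the assumptions of (b), $\sum\mathrm E(\Delta\phi_i)^2\le C\mathcal D$ with probability tending to one. Then (4) gives $\mathcal D=O_p(\log n)$, and Lemma 10 gives $\sum\omega_i\Delta\phi_i=O_p(\log n)$.

Finally, consider $Z_n(s)=n^{-1/2}\sum\omega_i\{\phi_i(b_0,s)-\mathrm E\phi_i(b_0,s)\}$. On compact intervals, $\mathrm EZ_n^2$ and $\mathrm EZ_n'^2$ are bounded. By the Cauchy-Schwarz inequality, $|Z_n(s)-Z_n(s')|\le O_p(1)|s-s'|^{1/2}$ uniformly there. Hence $Z_n(\tilde s)=O_p(1)$, and in (b) $Z_n(\tilde s)=Z_n(s_*)+o_p(1)$. ∎

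## B Proof of Theorem 3

Since $n_0>nc$, for a large fixed $s$ the value $L_n(0,s)$ has a positive lower bound that does not depend on $t$. So $\tilde s$ is bounded.

For a fixed relation $\xi$, we have $\xi^TY=A_0+tA_1$. Almost surely $(A_0,A_1)\ne0$, and $A_1\neq0$ if the support of $\xi$ meets $G$. Only finitely many relations are needed below, and they can be chosen in advance. As in Proposition 1, it follows that $\tilde s$ is bounded away from zero for large $t$.

Take a sequence $t\to\infty$ along which $\tilde s$ converges in $(0,\infty)$ and every residual converges in $[-\infty,\infty]$. Let $J_0\subset G^c$ and $J_1\subset G$ index the finite limits, and let $w_i^\infty$ be the limiting weights. Put $j=\operatorname{rank}\mathbb X_0-\operatorname{rank}\mathbb X_{J_0}$.

No relation on $J_0\cup J_1$ can involve $J_1$, since it would make $|\xi^TY|$ diverge. Hence
$$|J_1|\le p+1-\operatorname{rank}\mathbb X_{J_0}=q+j .$$

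We build a competing fit in three steps, each leaving the residuals fixed by the earlier steps unchanged.

- Choose a fixed $b$ that gives the limiting residuals on $J_0$.
- Modify it to fit exactly $j$ further observations outside $G$.
- Add a vector in the kernel of $\mathbb X_0$, depending on $t$, to fit exactly $q$ observations in $G$.

At scale $\tilde s$, the lower limit of its total weight is at least $\sum_{J_0}w_i^\infty+j+q$. The inequality is strict if $n_0-|J_0|>j$, because the remaining observations outside $G$ have fixed residuals. The total weight of the estimator tends to $\sum_{J_0}w_i^\infty+\sum_{J_1}w_i^\infty$. Optimality therefore forces
$$n_0-|J_0|=j,\qquad|J_1|=q+j,\qquad w_i^\infty=1\ \text{ on }J_1 .$$

The first equality means that deleting $j$ rows lowers the rank of $\mathbb X_0$ by $j$. By assumption, $j=0$. Thus $v_i\to c-1$ for $q$ members of $G$, and $v_i\to c$ for the others. By (1),
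$$\|\Pi v\|^2=\frac n{n_0n_1}\Big(\sum_{i\in G}v_i\Big)^2\longrightarrow\frac{n(n_1c-q)^2}{n_0n_1}.$$
The limit does not depend on the sequence. ∎

## C Proof of Theorem 6

Constants depend only on $B$. Work on the event of Lemma 10 with $H=\theta n\beta^2$, where $\theta>0$ is small. The symbol $\varepsilon$ denotes constants that tend to $0$ with $\theta$. The set $\Omega$ consists of $\mathbf 1$ and, for every $\ell$, the vectors with coordinates $(a_i-a_\ell)_+/(2B)$ and, if $a_\ell>a_1$, $(a_\ell-a_i)_+/(a_\ell-a_1)$. Everything is evaluated at the estimator.

*Step 1: size of the mean scores.* Put $A=\sum|m_i|$. On $[0,1/(1-\beta)]$ we have $m'\ge2^{-5/2}$, and beyond this interval $m\ge c\ge\beta/2$. By separation, either $\lambda_k\le(1+1/B)^{-1/2}$ or $\lambda_{n-k+1}\ge(1+1/B)^{1/2}$. In both cases
$$A\ge\kappa n\beta.\tag{9}$$

*Step 2: estimation error.* By (4) and (6), $\mathcal D\le C\{\sqrt{H(\mathcal D+\beta A)}+H\}$. Since $H\le C\theta\beta A$, this gives $\mathcal D\le\varepsilon\beta A$. Then (5) gives
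$$\textstyle\sum_i|\bar m_i-m_i|\le\varepsilon A.\tag{10}$$
For $\omega\in\Omega$, Lemma 10 and (6) give
$$\Big|\sum_i\omega_i(v_i-\bar m_i)\Big|\le C\Big\{\Big(Hn+\frac H\beta\sum_i|\omega_i|(\bar m_i)_+\Big)^{1/2}+\frac H\beta\Big\}\le\varepsilon\Big(n\beta+\sum_i|\omega_i|(\bar m_i)_+\Big).\tag{11}$$
Combining (9)–(11),
$$\Big|\sum_i\omega_i(v_i-m_i)\Big|\le\varepsilon A.\tag{12}$$
By (1) and (12), $|\sum m_i|\le\varepsilon A$. So the positive parts and the negative parts of the $m_i$ each sum to at least $A/3$.

*Step 3: splitting at the sign change.* Let $\ell$ be the last index with $\lambda_\ell<1$. By (1), $S=\sum a_iv_i$ equals $S_-+S_+$, where
$$S_-=-\sum_{i\le\ell}(a_\ell-a_i)v_i,\qquad S_+=\sum_{i>\ell}(a_i-a_\ell)v_i .$$
For $i\le\ell$, both $a_\ell-a_i$ and $-m_i>0$ are non-increasing. Chebyshev's sum inequality, (3) and (12) give
$$S_-\ge(a_\ell-a_1)\Big(\frac A{3B}-\varepsilon A\Big)\ge\frac{(a_\ell-a_1)A}{4B}.$$
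For $i>\ell$ we have $\bar m_i\ge0$ by (5), so (11) gives
$$S_+\ge\frac12\sum_{i>\ell}(a_i-a_\ell)\bar m_i-\varepsilon n\beta .$$
If $a_\ell-a_1\ge1/(4B)$, these bounds and (9) already yield $S\ge\kappa n\beta$.

*Step 4: a sign change near the lower end.* Suppose that $a_\ell-a_1<1/(4B)$. Since $\sum|a_i|\ge n/B$ and $\sum a_i=0$, we have $a_1\le-1/(2B)$, and $U=\{i:a_i\ge0\}$ has at least $n/(2B^2)$ elements. Hence $a_i-a_\ell\ge1/(4B)$ on $U$, and
$$S\ge\frac1{8B}\sum_{i\in U}\bar m_i-\varepsilon n\beta .$$
Let $j=\min U$. There are two cases.

- If $m_j\ge c$, Proposition 2 and (5) give $\bar m_i\ge c$ throughout $U$.
- If $m_j<c$, Proposition 2 gives $m_i\le m_j$ for $i<j$ and $m_i\ge m_j\geq0$ on $U$. Then $\sum_Um_i\ge(|U|/n)A/3$, and (10) gives $\sum_U\bar m_i\ge\kappa A$.

In both cases $S\ge\kappa n\beta$ for small $\theta$.

*Step 5: conclusion.* The vector $a$ lies in the range of $\Pi$ and $\|a\|^2=n$, so $n\|\Pi v\|^2\ge S^2$. As $V\le2$, we obtain $R_n\ge\kappa n\beta^2$. By (1) and $v_i\geq-1$, we have $\sum|v_i|\le2n$. Also $|v_i|\le1+1/\beta$. Thus $\|v\|^2\le3n/\beta$ and $Q_n\ge\kappa n\beta^3$. ∎

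## D Proof of Theorem 7

(a) In both cases Proposition 2 shows that $m_F$ has a single zero, at which it changes sign. Let $s\in S^*$ and $\psi(u)=m_F(\sigma^2h(u)/s^2)$. By (7), $\int\psi(z^T\alpha)\,d\nu=0$. The variable $z^T\alpha$ is non-degenerate and $h$ is strictly monotone, so $\psi$ has exactly one zero $u_0$ and changes sign there. Consequently
$$\int z^T\alpha\;\psi(z^T\alpha)\,d\nu=\int(z^T\alpha-u_0)\,\psi(z^T\alpha)\,d\nu\ne0 .$$
By continuity and compactness, the left side is bounded away from zero for $s$ near $S^*$. By Lemma 12(a), the same holds in probability for $n^{-1}\sum z_i^T\alpha\,v_i$. The claim follows from (1) and the boundedness of $v$.

(b) *The null criterion.* For unit scale, the criterion is
$$L_K(s)=s^{-\beta}\{(1-\eta)M(s^{-2})+\eta M(Ks^{-2})-c\}.$$
Define $L_\infty$ by deleting the term that contains $K$. For $K\geq1$,
$$L_\infty(s)\le L_K(s)\le s^{-\beta}\{M(s^{-2})-c\},$$
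and $\max L_\infty>0$ because $1-\eta>c$. So all maximizers lie in a fixed compact interval. On it, $L_K\to L_\infty$ together with two derivatives.

The critical points of $L_\infty$ solve $m(s^{-2})=-\eta c/(1-\eta)$. This value belongs to $(c-1,0)$, so there is exactly one solution, and $m'>0$ there. Hence, for large $K$, the function $L_K$ has a unique maximizer $s_K$, and $L_K''(s_K)<0$.

*A second root.* We have $m_F(0)=c-1<0$. Since $\eta\ge\eta_\beta$,
$$m_F(\lambda^*/K)>(1-\eta)(c-1)+\eta\,m(\lambda^*)\ge0 .$$
So $m_F$ has a zero $\lambda_0\in(0,\lambda^*/K)$. Fix $K$ so large that $t=\lambda_0s_K^2<1$. The functions $\mu_0(s)=m_F(1/s^2)$ and $\mu_1(s)=m_F(t/s^2)$ then both vanish at $s_K$.

*The alternative.* Let $\sigma_i^2=t$ on a group $G$ of limiting proportion $\pi$, let $\sigma_i^2=1$ elsewhere, and let $z_i$ be the indicator of $G$. Then
$$L(s)=(1-\pi)L_K(s)+\pi s^{-\beta}\{M_F(t/s^2)-c\}.$$
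The function multiplying $\pi$ is smooth and bounded above. For a small fixed $\pi>0$, all maximizers of $L$ therefore lie in a neighbourhood of $s_K$ on which $L''<0$. By (7), $L'(s_K)=0$. Thus $S^*=\{s_K\}$, and
$$\mu'=(1-\pi)\mu_0'(s_K)+\pi\mu_1'(s_K)\ne0 .$$

Let $\Xi_0$ and $\Xi_1$ be the sums of $v_i(b_0,s_K)$ over $G^c$ and $G$. They are independent and centred. By (1) and (8),
$$n\mu'(\tilde s-s_K)=-\Xi_0-\Xi_1+o_p(\sqrt n).$$
With $\rho=\pi\mu_1'(s_K)/\mu'$, a second use of (8) gives
$$\sum_{i\in G}v_i=(1-\rho)\Xi_1-\rho\,\Xi_0+o_p(\sqrt n).$$
After division by $\sqrt n$, this has a centred, non-degenerate normal limit. By Lemma 12(a), $\|v\|^2/n$ converges to a positive constant. Hence $Q_n$ converges in law to a positive multiple of $\chi^2_1$. ∎

## E Proof of Theorem 8

Work on the event of Lemma 10 with $H=\theta n\beta$ and $\Omega=\{\mathbf 1,a/B\}$, keeping the conventions of Appendix C. Put
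$$T=\min\Big\{\sum_iM_i,\ \sum_i(1-M_i)\Big\}.$$
Let $\phi=w$ if the first sum is the smaller one, and $\phi=1-w$ otherwise.

*Step 1: estimation error.* We have $\phi^2\leq\phi$, $(\Delta w_i)^2\le\phi_i(b,s)+\phi_i(b_0,s)$ and $\sum\mathrm E\phi_i(b,s)\le T+\mathcal D$. So (4) gives $\mathcal D\le C(\sqrt{HT}+H)$. Lemma 10 then gives
$$\Big|\sum_i\omega_i(w_i-M_i)\Big|\le C(\sqrt{HT}+H),\qquad\omega\in\Omega.\tag{13}$$

Equation (1) reads $\sum w_i-\sum g_iw_i=nc$. Since $0\le g_iw_i\le2(1-w_i)/\beta$,
$$\sum_iw_i\ge nc,\qquad\sum_i(1-w_i)\ge\frac{n\beta(1-c)}{2+\beta}.$$
Thus $\sum\phi_i\ge n\beta/5$. For small $\theta$, (13) implies $T\ge n\beta/10$. The right side of (13) is then at most $\varepsilon T$, and
$$\sum_i(w_i-\bar w)^2\le\sum_i\phi_i\le2T.\tag{14}$$

*Step 2: the signal.* The sequence $\ell\mapsto-\sum_{i\le\ell}a_i$ is concave, vanishes at $0$ and $n$, and has maximum at least $n/(2B)$. It is therefore at least $\min(\ell,n-\ell)/(2B)$. Let $\mu$ be a median of the non-increasing sequence $M_i$, and put $\Lambda=\sum|M_i-\mu|$. Summation by parts gives
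$$-\sum_ia_iM_i\ge\frac1{2B}\sum_{\ell<n}\min(\ell,n-\ell)(M_\ell-M_{\ell+1})=\frac\Lambda{2B}.$$

Write $M_+=M_k$ and $M_-=M_{n-k+1}$, so that $M_+\ge\mu\ge M_-$. The odds $O(\lambda)=(1-M)/M=\sqrt{1+\beta\lambda}-1$ have the property that $O(\lambda)/\sqrt\lambda$ is increasing. By separation,
$$M_+-M_-=M_+(1-M_-)\Big(1-\frac{O(\lambda_k)}{O(\lambda_{n-k+1})}\Big)\ge\mu(1-\mu)\big\{1-(1+1/B)^{-1/2}\big\}.$$
Hence $\Lambda\ge k(M_+-M_-)\ge\kappa n\mu(1-\mu)$, and
$$T\le\Lambda+n\min(\mu,1-\mu)\le C\Lambda .$$

*Step 3: conclusion.* By Step 2 and (13), $-\sum a_iw_i\ge\kappa T$ for small $\theta$. With (14),
$$W_n\ge\frac{(\sum_ia_iw_i)^2}{\sum_i(w_i-\bar w)^2}\ge\kappa T\ge\kappa n\beta .\qquad∎$$
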